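# Critical Speed and Optimal Regret of Multi-task Linear-Quadratic Adaptive Control in a Changing Environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shared representation is meant to help a fleet keep up with a changing environment, but existing guarantees for multi-task linear-quadratic control assume fixed dynamics. We study $H$ unknown, possibly unstable systems of dimension $d$ whose dynamics lie in an unknown $r$-dimensional subspace. The subspace and the agents' weights may move forever, changing each system by up to $\epsilon$ per step. No stabilizing controller or initial representation is given.

For fixed $r$, we show that the largest speed at which the fleet can be stabilized is $\min\{1,H/d\}$, up to one logarithmic factor. When the basis as a whole moves at speed $\epsilon$ and $H\le d/r$, the critical speed is $\tilde\Theta(H/(rd))$. Communication can therefore separate bounded cost from exponential divergence. At lower speeds, the minimax regret per agent and step is $\tilde\Theta\big(d^{3/5}(\epsilon r(1+d^2/H))^{2/5}\big)$. The results are information-theoretic: our algorithm is not computationally efficient.

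## I. Introduction

A fleet that shares learned features ought to adapt faster than any one of its members. Lee, Toso, Zhang, Anderson and Matni [1] began the regret analysis of this idea for linear-quadratic control. They motivate it by changing weather and terrain, but their theorems concern dynamics that never change. They also assume stabilizing controllers and an accurate initial representation. In that setting a lone agent already has vanishing average regret, and the fleet can only improve the rate.

When the dynamics keep moving, data expire and no fixed controller need remain stabilizing. This raises two questions:

- How fast may the environment change before no policy can keep the fleet stable?
- Below that speed, how much regret does a shared representation save?

### A. Related Work

**Multi-Task Adaptive Control:** For fixed dynamics with difficult exploration, [1] proves regret $\tilde O(\sqrt T+T^{3/4}/H^{1/5})$. Misspecified bases are treated in [2] and adversarial agents in [3]. Pooled least squares over a low-rank class is analyzed in [4], and bandits with a moving subspace in [5].

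**Time-Varying Systems:** Adaptive stabilization under sufficiently slow drift is classical [6], and Guo [7] surveys the limits of feedback. The closest regret result is by Luo, Gupta and Kolar [8]. For one system with total variation $V_T$, they obtain the optimal rate $V_T^{2/5}T^{3/5}$, given a stabilizing controller at every time. The exponent $2/5$ is theirs. Yu, Gupta and Wierman [9] stabilize one system without such controllers. None of these works concerns a fleet.

**Techniques We Borrow:** Geometrically growing probes, and the argument that a random matrix keeps pushing the state into unexplored directions, come from Chen and Hazan [10]. The perturbation in our regret lower bound is from Simchowitz and Foster [11], and conditioning on future data there follows [12]. We also use the small-ball method [13] and an abort rule like that of [1].

### B. Contribution

- We show that the tolerable speed grows linearly with the number of agents until it becomes free of polynomial dependence on $d$ (Theorems 2 and 3).
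- We determine the minimax regret at lower speeds, up to a logarithm, jointly in $\epsilon,H,d$ and $r$ (Theorems 4 and 5).

At the speeds of interest, an agent collects far fewer than $d$ samples before they expire. It cannot estimate its own state covariance, so the whitening step of [1] is unavailable. Stability nevertheless requires spectral-norm accuracy for every agent. Estimation also fails infinitely often, and each failure must be rare enough to offset an exponentially expensive recovery.

**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, and $N\triangleq H/r$. Positive constants $c,C$ may change between lines. They depend only on the parameters $M,k,\mu$ below.

## II. Problem Formulation

### A. System and Data Assumptions

For $h\in[H]$, let
$$x^{(h)}_{t+1}=A^{(h)}_tx^{(h)}_t+B^{(h)}_tu^{(h)}_t+w^{(h)}_t,\qquad x_1^{(h)}=0 .$$
States lie in $\mathbb R^d$, inputs lie in $\mathbb R^{d_u}$ with $d_u\le d$, and the noises are independent $\mathcal N(0,I)$. An *environment* is a deterministic sequence $\Theta_t^{(h)}=[A_t^{(h)}\ B_t^{(h)}]$ satisfying the next three assumptions. Fix $M\ge8$, $k\ge1$, $\mu\ge2$ and $1\le\chi\le r\le H$.

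**Assumption 1 (Controllability).** Every $\Theta_t^{(h)}$ lies in
$$\mathcal C_M\triangleq\Big\{[A\ B]:\ \|[A\ B]\|\le M,\ \ \sum_{i=0}^{k-1}A^iBB^\top (A^i)^\top\succeq M^{-2}I\Big\}.$$

This is strong controllability as in [10]. It replaces the stabilizing controllers, and it forces $d_u\ge d/k$.

**Assumption 2 (Shared representation).** For every $t$ there are matrices $\Phi_{t,1},\dots,\Phi_{t,r}$ and weights $\theta_t^{(h)}\in\mathbb R^r$ with
$$\Theta_t^{(h)}=\sum_{i=1}^r\theta_{t,i}^{(h)}\Phi_{t,i},\qquad \theta_t^{(h)\top}\Big(\sum_j\theta_t^{(j)}\theta_t^{(j)\top}\Big)^{\dagger}\theta_t^{(h)}\le\frac{\mu r}{H}.$$

This is the model of [1] with a quantitative diversity condition: no agent is much more unusual than the average one.

**Assumption 3 (Speed).** The increments $\Delta_t^{(h)}=\Theta^{(h)}_{t+1}-\Theta^{(h)}_t$ satisfy
$$\|\Delta_t^{(h)}\|\le\epsilon,\qquad \big\|[\Delta_t^{(1)}\cdots\Delta_t^{(H)}]\big\|^2\le\chi N\epsilon^2 .$$

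For $\chi=r$ the second inequality follows from the first. The case $\chi=O(1)$ describes a moving representation. Indeed, suppose the weights are fixed, with $\|\theta^{(h)}\|\le1$ and $\sum_h\theta^{(h)}\theta^{(h)\top}\preceq\chi NI$. Then Assumption 3 holds whenever $[\Phi_{t,1}\cdots\Phi_{t,r}]$ moves by at most $\epsilon$ per step in spectral norm.

Let $\mathcal P$ be the set of orthogonal projections $\Pi\in\mathbb R^{H\times H}$ of rank at most $r$ with all $\Pi_{hh}\le\mu/N$. Let $\mathcal M$ be the compact set of tuples $(\Theta^{(h)})_{h\in[H]}$ such that $\|\Theta^{(h)}\|\le M$ and, for some $\Pi\in\mathcal P$,
$$\Theta^{(h)}=\sum_j\Pi_{hj}\Theta^{(j)}\quad\text{for all }h.\tag{1}$$
The true dynamics always lie in $\mathcal M$: take $\Pi$ to be the projection onto the row space of $[\theta_t^{(1)}\cdots\theta_t^{(H)}]$.

### B. Control Objective

A policy may be randomized and may use the past of all agents. The stage cost is $c_t^{(h)}=x_t^{(h)\top}Qx_t^{(h)}+\|u_t^{(h)}\|^2$, where $I\preceq Q\preceq MI$. Let $P(\Theta)$ and $K(\Theta)$ be the Riccati solution and the optimal gain. With the benchmark of [8], the regret per agent is
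$$\mathcal R_T\triangleq\frac1H\sum_{h=1}^H\sum_{t=1}^T\Big(\mathbb E\,c_t^{(h)}-\operatorname{tr}P(\Theta_t^{(h)})\Big).$$
The minimax regret rate and the critical speed are
$$\mathcal R_\star(\epsilon)\triangleq\inf_{\rm policy}\ \limsup_{T\to\infty}\ \sup_{\rm environment}\frac{\mathcal R_T}{T},\qquad \epsilon_\star\triangleq\sup\{\epsilon:\mathcal R_\star(\epsilon)<\infty\}.$$
A finite rate means that every agent has bounded average expected cost.

**Lemma 1.** There are constants $\delta,\rho\in(0,1)$ with the following properties.

(a) On $\mathcal C_{2M}$ we have $I\preceq P\preceq CI$ and $\|K\|\le C$.

(b) If $\Theta\in\mathcal C_M$ and $\|\Theta'-\Theta\|\le3\delta$, then $\Theta'\in\mathcal C_{2M}$. Between these points, $P$ and $K$ are $C$-Lipschitz in both the spectral and the Frobenius norm.

(c) Suppose $\epsilon\le\delta$ and $\|\hat\Theta_t-\Theta_t\|\le3\delta$ on a time interval. There, $F_t=A_t+B_tK(\hat\Theta_t)$ satisfies $\|F_{t-1}\cdots F_s\|\le C\rho^{2(t-s)}$.

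### C. Algorithm Description

The inputs are integers $n\le L$ and an amplitude $\sigma\ge1$. Put $\lambda=M/\rho$ and $J=\lceil e^{\Lambda n/4}\rceil$, where the constant $\Lambda\ge8$ is fixed in Appendix E.

**Algorithm 1 (Probe, share, commit).** Repeat the following *episode* forever.

1. Reset the clock to $t=0$ and all gains to $K^{(h)}=0$. With $Z=\sigma+\max_h\|x_0^{(h)}\|$, set
$$\sigma_t=Z\lambda^t\quad(t\le4n),\qquad \sigma_t=\max\{\sigma,\ \sigma_{4n}\rho^{t-4n}\}\quad(t>4n).$$
2. Run $J$ *rounds*, each with three parts.
   - For $4n$ steps play $u_t^{(h)}=K^{(h)}x_t^{(h)}+\sigma_tg_t^{(h)}$, with independent $g_t^{(h)}\sim\mathcal N(0,I)$.
   - Compute $\hat\Theta^{(h)}$ by Algorithm 2. Set $K^{(h)}=K(\hat\Theta^{(h)})$ if $\hat\Theta^{(h)}\in\mathcal C_{2M}$, and $K^{(h)}=0$ otherwise.
   - For $L$ steps play $u_t^{(h)}=K^{(h)}x_t^{(h)}$.
3. Abort the episode as soon as some $\|x_t^{(h)}\|>\rho^{-n}\sigma_t$.

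The first probe grows faster than the open loop, so the normalized state $x_t/\sigma_t$ is stable even without a controller.

**Algorithm 2 (Estimation).** Split the probe into two *blocks* of $2n$ steps and keep the last $n$ steps of each. Put $z_s=(x_s,u_s)/\sigma_s$ and $y_s=x_{s+1}/\sigma_s$. On the first block define
$$\mathcal L_V(\Theta')=\sum_{h,s}\big\|V\big(y_s^{(h)}-\Theta'^{(h)}z_s^{(h)}\big)\big\|^2 ,$$
and write $\mathcal L_a$ when $V=a^\top$.

1. *Pooled fit.* Let $\check\Theta$ minimize $\mathcal L_I$ over $\mathcal M$.
2. *Representation.* Let $\tilde\Theta$ minimize $\max_{\|a\|=1}[\mathcal L_a(\Theta')-\min_{\mathcal M}\mathcal L_a]$ over $\Theta'\in\mathcal M$. Set $\mathcal S=\operatorname{span}_h\tilde\Theta^{(h)}$ and $\omega=r$. If $n\ge4(k+1)d$, instead let $\mathcal S$ contain all matrices and set $\omega=2d$.
3. *Individual fit.* Choose a set $\mathcal A$ of at most $5^\omega$ unit vectors with $\max_{a\in\mathcal A}\|a^\top S\|\ge\|S\|/2$ for all $S\in\mathcal S$. On the second block, let $\bar\Theta^{(h)}$ minimize $\max_{a\in\mathcal A}\sum_s\big(a^\top(y_s^{(h)}-Sz_s^{(h)})\big)^2$ over $S\in\mathcal S$.
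4. *Combination.* Let $\hat\Theta^{(h)}$ be the Frobenius projection of $\check\Theta^{(h)}$ onto $\{S:\|S-\bar\Theta^{(h)}\|\le\delta\}$.

For $\mathcal A$, take the top left singular vectors of a $\frac12$-net of the spectral-norm unit sphere of $\mathcal S$. When $\mathcal S$ contains all matrices, take a $\frac12$-net of the sphere in $\mathbb R^d$.

### D. Representation Error Guarantees

Ignore the abort rule for now, and let $\Theta$ denote the dynamics at the start of a round. The round is *accurate* if $\|\bar\Theta^{(h)}-\Theta^{(h)}\|\le\delta$ for all $h$. In that case
$$\|\hat\Theta^{(h)}-\Theta^{(h)}\|\le2\delta,\qquad\|\hat\Theta^{(h)}-\Theta^{(h)}\|_F\le\|\check\Theta^{(h)}-\Theta^{(h)}\|_F.\tag2$$
A block is *regular* if it starts with all $\|x_t^{(h)}\|\le\rho^{-n}\sigma_t$, and its round either is the first of the episode or follows an accurate round. Define
$$\ell=\log(ndH),\qquad p=r\Big(\frac1d+\frac dH\Big),\qquad p_1=r^2\Big(1+\frac dH\Big).$$

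**Theorem 1.** For every $\Lambda\ge8$ there is a constant $C_1$, depending also on $\Lambda$, such that the following holds. Suppose $9\epsilon L\le\delta$ and one of

- **(A)** $n\ge C_1(rd/H+r^2)\ell$, $\ \sigma\ge C_1\sqrt r$, $\ \sqrt\chi\,\epsilon n\le1/C_1$;
- **(B)** $n\ge C_1p_1\ell$, $\ \sigma\ge C_1$, $\ \sqrt r\,\epsilon n\le1/C_1$.

Condition on the past at the start of a round. The probability that both blocks are regular and the round is inaccurate is at most $(H+3)e^{-\Lambda n}$. If the first block is regular, then
$$\mathbb E\,\frac1H\sum_h\|\check\Theta^{(h)}-\Theta^{(h)}\|_F^2\le Cd\Big(\epsilon^2n^2+\frac{p\ell}n\Big).\tag3$$

The theorem permits $n\ll d$. It also gives an arbitrarily large failure exponent $\Lambda$, which is what pays for recovery.

## III. Regret Analysis

### A. The Critical Speed

**Theorem 2 (Stabilization).** Run Algorithm 1 with $n=L=\lceil C(rd/H+r^2)\log(2dH)\rceil$ and $\sigma=C\sqrt r$. If
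$$\epsilon\le\frac{c}{\sqrt\chi\,\log(2dH)}\min\Big\{\frac{H}{rd},\frac1{r^2}\Big\},$$
then $\mathcal R_T\le Crd\,(T+e^{Cn})$ for every $T$ and every environment.

**Theorem 3 (Impossibility).** Let $d_u=d\ge8$ and $\epsilon\ge\min\{14,\ 448H/(rd)\}$. For every policy there is an environment, with fixed weights and $B_t^{(h)}=I$, in which $2^{-t}\|x_t^{(h)}\|\to\infty$ almost surely for some agent. If $\chi=r$, this holds for every agent.

For $d_u=d\ge8$, the two theorems give
$$\frac{c}{\sqrt\chi\,\log(2dH)}\min\Big\{\frac H{rd},\frac1{r^2}\Big\}\ \le\ \epsilon_\star\ \le\ C\min\Big\{\frac H{rd},1\Big\}.$$
Thus $\epsilon_\star=\tilde\Theta(\min\{1,H/d\})$ for fixed $r$. Moreover, $\epsilon_\star=\tilde\Theta(H/(rd))$ when $\chi=O(1)$ and $H\le d/r$.

An agent that does not communicate faces the case $H=r=1$, and can be made to diverge at speed $448/d$. For fixed $r$, a fleet of $d$ agents tolerates speed $c/\log d$.

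### B. Regret Below the Critical Speed

Here we take $\chi=r$, so only individual speeds are restricted. Let $\epsilon\le1/2$ and $\ell_\epsilon=\log(dH/\epsilon)$.

**Theorem 4 (Upper bound).** If $\sqrt r\,p_1\epsilon\ell_\epsilon\le c$, then
$$\mathcal R_\star(\epsilon)\le Cd\big[(\epsilon p\ell_\epsilon)^{2/5}+(\epsilon p_1\ell_\epsilon)^{2/3}\big].$$

**Theorem 5 (Lower bound).** Let $d_u=d$, $Q=I$ and $4\le r\le\min\{H,d^2\}$. Put $\epsilon_1=p^{3/2}p_1^{-5/2}$. If $\epsilon\le c\epsilon_1$, then $\mathcal R_\star(\epsilon)\ge cd(\epsilon p)^{2/5}$.

If $\epsilon\ell_\epsilon\le c\epsilon_1$, then Theorem 4 applies and its first term dominates. In the setting of Theorem 5 we obtain
$$\mathcal R_\star(\epsilon)=\tilde\Theta\Big(d^{3/5}\big(\epsilon\,(r+rd^2/H)\big)^{2/5}\Big).$$
Each agent pays for its own $r$ weights and for a $1/H$ share of the basis. For $H\le d^2$ the rate is $d(\epsilon rd/H)^{2/5}$, so the same ratio $\epsilon rd/H$ governs stability and regret. For fixed $r$ and $H\le d$, the formula holds up to within a logarithmic factor of the critical speed.

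## IV. Conclusion

In a changing environment, a shared representation enlarges the set of problems that feedback can solve at all. The gain is linear in the size of the fleet.

Several questions remain. The bounds on $\epsilon_\star$ differ by $\sqrt\chi$, and by further powers of $r$ when $H>d/r$. The algorithm is centralized, solves nonconvex problems, and has a start-up cost exponential in $n$. Its tuning in Theorem 4 uses $\epsilon$. Finally, we do not cover systems that are merely stabilizable.

## References

[1] B. D. Lee, L. F. Toso, T. T. Zhang, J. Anderson, N. Matni, "Regret analysis of multi-task representation learning for linear-quadratic adaptive control," arXiv:2407.05781.

[2] B. D. Lee, A. Rantzer, N. Matni, "Nonasymptotic regret analysis of adaptive linear quadratic control with model misspecification," arXiv:2401.00073.

[3] K. Fallah, L. F. Toso, J. Anderson, "Adversarially robust multitask adaptive control," arXiv:2511.05444.

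[4] S. Du, W. Hu, S. Kakade, J. Lee, Q. Lei, "Few-shot learning via learning the representation, provably," ICLR, 2021.

[5] H. Khosravi, X. Huo, "Catching a moving subspace: Low-rank bandits beyond stationarity," arXiv:2605.20269.

[6] R. Middleton, G. Goodwin, "Adaptive control of time-varying linear systems," IEEE Trans. Automatic Control, 1988.

[7] L. Guo, "Exploring the capability and limits of the feedback mechanism," arXiv:math/0305011.

[8] Y. Luo, V. Gupta, M. Kolar, "Dynamic regret minimization for control of non-stationary linear dynamical systems," arXiv:2111.03772.

[9] J. Yu, V. Gupta, A. Wierman, "Online adversarial stabilization of unknown linear time-varying systems," arXiv:2304.02878.

[10] X. Chen, E. Hazan, "Black-box control for linear dynamical systems," arXiv:2007.06650.

[11] M. Simchowitz, D. Foster, "Naive exploration is optimal for online LQR," ICML, 2020.

[12] I. Ziemann, H. Sandberg, "Regret lower bounds for learning linear quadratic Gaussian systems," arXiv:2201.01680.

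[13] M. Simchowitz, H. Mania, S. Tu, M. Jordan, B. Recht, "Learning without mixing," COLT, 2018.

[14] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[15] E. Candès, Y. Plan, "Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements," IEEE Trans. Information Theory, 2011.

[16] J. Tropp, "The expected norm of a sum of independent random matrices: An elementary approach," High Dimensional Probability VII, 2016.

## Appendix A. Outline of the Proofs

Appendix B shows that a regular block is a well-conditioned Gaussian regression. Appendix C proves Theorem 1. Appendix D bounds the probability that an episode fails, and Appendix E deduces Theorems 2 and 4. Appendix F proves Theorems 3 and 5. We drop the agent index where no confusion results.

## Appendix B. Technical Preliminaries

Call a random vector or matrix *$\zeta$-Gaussian* if its vectorization is $\bar v+\mathcal T\xi$, with $\xi$ standard normal and $\|\bar v\|,\|\mathcal T\|\le\zeta$. We use four standard facts.

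**(F1)** [14] A $\zeta$-Lipschitz function of $\xi$ deviates from its mean, or its median, by $\zeta\sqrt{2u}$ in a given direction with probability at most $e^{-u}$. By a net argument, a $\zeta$-Gaussian $i\times j$ matrix has norm at most $C\zeta\sqrt{i+j+u}$ with probability at least $1-e^{-u}$.

**(F2)** [14] If $v$ is $C$-Gaussian and $G$ is symmetric, then $\log\mathbb E e^{t(v^\top Gv-\mathbb Ev^\top Gv)}\le Ct^2\|G\|_F^2$ for $|t|\le c/\|G\|$.

**(F3)** [15] Let $\eta\le R$. Any set of $i\times j$ matrices of rank at most $r$ and Frobenius norm at most $R$ contains an $\eta$-net of log-size at most $Cr(i+j)\log(CR/\eta)$.

**(F4)** [16] Independent, centered, symmetric $j\times j$ matrices $Y_h$ satisfy
$$\mathbb E\Big\|\sum_hY_h\Big\|\le C\Big(\log(2j)\,\Big\|\sum_h\mathbb EY_h^2\Big\|\Big)^{1/2}+C\log(2j)\big(\mathbb E\max_h\|Y_h\|^2\big)^{1/2}.$$

*Proof of Lemma 1.* On $\mathcal C_{2M}$, any state $x$ can be steered to zero in $k$ steps at cost $C\|x\|^2$. Hence $P\preceq\kappa I$ for a constant $\kappa$. With $F=A+BK$ we have $P=Q+K^\top K+F^\top PF$. This gives (a), and $F^\top PF\preceq P-I$.

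The controllability Gramian is Lipschitz on bounded sets, so $\mathcal C_{2M}$ contains a neighborhood of $\mathcal C_M$ of constant radius. Along a segment in it, differentiating the Riccati equation gives [11]
$$\dot P=\sum_{i\ge0}(F^\top)^i(G^\top PF+F^\top PG)F^i,\qquad G=\dot A+\dot BK.$$
Since $\|F^i\|$ decays geometrically and $K=-(I+B^\top PB)^{-1}B^\top PA$, part (b) follows in both norms.

For small $\delta$, part (b) gives $F_t^\top P(\Theta_{t+1})F_t\preceq P(\Theta_t)-\frac12I\preceq\rho^4P(\Theta_t)$, where $\rho^4=1-1/(2\kappa)$. Iterating proves (c). ∎

**Lemma 2.** Write $P_t=P(\Theta_t)$, $K_t^\star=K(\Theta_t)$ and $\Psi_t=I+B_t^\top P_tB_t$. If the expected cost is finite, then for each agent
$$\sum_{t\le T}(\mathbb Ec_t-\operatorname{tr}P_t)=\mathbb E\Big[\sum_{t\le T}\|\Psi_t^{1/2}(u_t-K_t^\star x_t)\|^2+\sum_{t=2}^Tx_t^\top(P_t-P_{t-1})x_t-x_{T+1}^\top P_Tx_{T+1}\Big].$$

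*Proof.* Completing the square gives
$$\mathbb E[c_t+x_{t+1}^\top P_tx_{t+1}-x_t^\top P_tx_t]=\operatorname{tr}P_t+\mathbb E\|\Psi_t^{1/2}(u_t-K_t^\star x_t)\|^2.$$
Sum over $t$. ∎

The normalized state $x_t/\sigma_t$ has transition matrix $\bar F_t=(\sigma_t/\sigma_{t+1})(A_t+B_tK)$. In the first probe, $\|\bar F_t\|\le M/\lambda=\rho$. Afterwards $1\le\sigma_t/\sigma_{t+1}\le1/\rho$. A model is used for at most $L+8n\le9L$ steps after the start of its round. Hence (2) and Lemma 1(c) give
$$\|\bar F_{t-1}\cdots\bar F_s\|\le C\rho^{t-s}\tag4$$
on any interval in which every gain is the initial one or comes from an accurate round.

**Lemma 3.** Condition on the past at the start of a regular block. Then the agents are independent, and for each agent:

(i) The retained sequence $(z_s,w_s)_s$ is $C$-Gaussian, as is the final normalized state.

(ii) Given the noise before time $s-k$, the vector $z_s$ is Gaussian with covariance at least $cI$.

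*Proof.* Gains and amplitudes are fixed during the block, so the process is Gaussian and independent across agents. By (4), the map from noise to normalized trajectory has norm at most $C$. The $n$ discarded steps reduce the initial condition from $\rho^{-n}$ to $C$, and it continues to decay geometrically. This proves (i).

The vector $x_s/\sigma_s$ depends on $g_{s-1},\dots,g_{s-k}$ through $[B_{s-1},\ (A_{s-1}+B_{s-1}K)B_{s-2},\ \dots]$, with each block scaled by a factor of at least $\lambda^{-k}$. Freezing the dynamics changes this matrix by $O(\epsilon)$. The frozen matrix is $[B,AB,\dots,A^{k-1}B]$ times a bounded block unit-triangular matrix. Its $d$th singular value is therefore at least $c$. Finally, $z_s=(x_s/\sigma_s,\ Kx_s/\sigma_s+g_s)$ with $\|K\|\le C$, which proves (ii). ∎

## Appendix C. Proof of Theorem 1

In this appendix, constants depend on $\Lambda$ only when indicated. All blocks are regular. Write $y_s=\Theta z_s+e_s$, where
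$$e_s=(\Theta_s-\Theta)z_s+w_s/\sigma_s,\qquad\|\Theta_s-\Theta\|\le b\triangleq4\epsilon n.$$
By Lemma 3 and (F1), with probability at least $1-e^{-u}$,
$$\sum_{h,s}\big(\|z_s^{(h)}\|^2+\|w_s^{(h)}\|^2\big)\le C(nHd+u).\tag5$$

**Lemma 4.** Either let $V$ range over unit row vectors and put $q=1$, or let $V=I$ and put $q=d$. For $u\ge1$, with probability at least $1-2e^{-u}$, all such $V$ and all $\Theta'\in\mathcal M$ satisfy
$$\mathcal L_V(\Theta')-\mathcal L_V(\Theta)\ge cn\sum_h\|V(\Theta'^{(h)}-\Theta^{(h)})\|_F^2-C\big(nHqb^2+r(qd+H)\ell+u\big).$$

*Proof.* Put $E_h=V(\Theta'^{(h)}-\Theta^{(h)})$ and $\|E\|_F^2=\sum_h\|E_h\|_F^2$. The left side equals
$$X(V,E)=\sum_{h,s}\big(\|E_hz_s^{(h)}\|^2-2\langle E_hz_s^{(h)},Ve_s^{(h)}\rangle\big).$$
The noise $w_s$ is independent of $z_s$, and $cI\preceq\mathbb Ez_sz_s^\top\preceq CI$. Hence $\mathbb EX\ge cn\|E\|_F^2-CnHqb^2$.

Agent $h$ contributes a quadratic form in $(z_s,w_s)_s$, with spectral norm at most $C$ and Frobenius norm at most $C\sqrt n\|E_h\|_F$. By (F2) and independence, for a small constant $t>0$,
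$$\log\mathbb Ee^{-tX}\le-t\big(\tfrac c2n\|E\|_F^2-CnHqb^2\big).$$
The matrix with columns $\operatorname{vec}E_h$ has rank at most $2r$. By (F3), the pairs $(V,E)$ contain a $1/(nHd)$-net of log-size $Cr(qd+H)\ell$. Markov's inequality and a union bound prove the claim on this net. Under (5), moving to the nearest net point changes either side by at most $Cu$. ∎

The next lemma uses diversity of the candidates to replace the complexity $rd$ in Lemma 4 by $d$. This is what yields the threshold $H/(rd)$. For a matrix $D$ with columns $D_h$, write
$$|D|^2=\sum_{h,s}\langle D_h,z_s^{(h)}\rangle^2.$$

**Lemma 5.** Fix $\varsigma\in(0,1)$. Suppose $N\ge C'\ell$ and $n\ge C'(d/N+r^2)\ell$, where $C'$ is large in terms of $\varsigma$ and $\Lambda$. With probability at least $1-2e^{-\Lambda n}$, the following holds for all unit $a$ and all $\Theta'\in\mathcal M$. The matrix with columns $D_h=(\Theta'^{(h)}-\Theta^{(h)})^\top a$ satisfies
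$$\|D\|_F^2\le C|D|^2/n+\varsigma N.$$

*Proof.* Fix $a$ and $\Pi=UU^\top\in\mathcal P$, where $U$ has orthonormal columns and rows $U_h^\top$. Let $F_a$ have columns $\Theta^{(h)\top}a$. Consider the compact convex set
$$\mathcal K=\{F-F_a:\ F=F\Pi,\ \max_h\|F_h\|\le M+1\}.$$
Put $\beta=\varsigma N/4\ge1$ and
$$X=\inf\{|D|/\|D\|_F:\ D\in\mathcal K,\ \|D\|_F^2\ge\beta\}.$$
We may assume that this set is nonempty.

*Step 1: the median of $X$.* Let $D^0$ be the element of $\mathcal K$ of least Frobenius norm. By convexity, every $D\in\mathcal K$ can be written $D=WU^\top+D^0$ with $\|W\|_F^2+\|D^0\|_F^2\le\|D\|_F^2$. Put $\beta'=\max\{\beta,\|D^0\|_F^2\}$ and define linear maps
$$T_h(W,\tau)=WU_h+\tau D_h^0/\sqrt{\beta'}.$$
They satisfy $\|T_h\|^2\le C/\beta$ and $\sum_hT_h^\top T_h\preceq2I$. If $\|D\|_F^2\ge\beta$, then $D_h=T_hv$ for $v=(W,\sqrt{\beta'})$, and $\|v\|^2\le2\|D\|_F^2$.

Let $\Gamma_h=\frac1n\sum_sz_s^{(h)}z_s^{(h)\top}$ and $Y_h=T_h^\top(\Gamma_h-\mathbb E\Gamma_h)T_h$. Then
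$$X^2/n\ge c-2\Big\|\sum_hY_h\Big\|.$$
By (F1), $\|\Gamma_h\|\le C(1+(d+u)/n)$ with probability at least $1-e^{-u}$. Since $\Gamma_h^2\preceq\|\Gamma_h\|\Gamma_h$, Cauchy–Schwarz gives $\mathbb E\Gamma_h^2\preceq C(1+d/n)I$. Using $n\ge\log H$, we obtain
$$\Big\|\sum_h\mathbb EY_h^2\Big\|+\big(\mathbb E\max_h\|Y_h\|^2\big)^{1/2}\le C(1+d/n)/\beta.$$
The hypotheses make $\ell(1+d/n)/\beta$ as small as we wish. By (F4), $X\ge c\sqrt n$ with probability at least $\frac12$.

*Step 2: the tail.* The columns of each $D\in\mathcal K$ are bounded. By Lemma 3(i), $X$ is therefore a $C/\sqrt\beta$-Lipschitz function of the underlying standard normal vector. By (F1), $X\ge c\sqrt n/2$ except with probability $e^{-cn\beta}$.

*Step 3: uniformity.* Take an $\eta$-net of the pairs $(a,\Pi)$ with $\eta=(ndH)^{-2}$. Its log-size is at most $C(d+rH)\ell=CN(d/N+r^2)\ell$. For large $C'$, Step 2 holds on the whole net except with probability $e^{-\Lambda n}$. Assume also (5) with $u=\Lambda n$.

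Now take any $a$ and $\Theta'$, with associated projection $\Pi$. Let $F$ have columns $\Theta'^{(h)\top}a$, so that $D=F-F_a$. Let $(a',\Pi')$ be the nearest net point. Then $D'=F\Pi'-F_{a'}$ lies in the set $\mathcal K$ of that point, and $\|D-D'\|_F\le2M\sqrt H\eta$. Both $\|D-D'\|_F$ and $|D-D'|$ are thus at most $1$.

If $\|D\|_F^2\ge4\beta$, then $\|D'\|_F\ge\|D\|_F/2\ge\sqrt\beta$, and so $|D|\ge c\sqrt n\|D\|_F$. Otherwise $\|D\|_F^2\le\varsigma N$. ∎

**Lemma 6.** Suppose that at the start of the second block some $S_0\in\mathcal S$ has $\|S_0-\Theta^{(h)}\|\le\delta_1$. If $n\ge2(k+1)\omega$, then with probability at least $1-e^{-\Lambda n}$,
$$\|\bar\Theta^{(h)}-\Theta^{(h)}\|\le C_\Lambda\zeta,\qquad\zeta=\delta_1+b+1/\sigma.$$

*Proof.* For fixed $a$, the residual vector $(a^\top(y_s-S_0z_s))_s$ is $C\zeta$-Gaussian. By (F1) and a union bound, its norm is at most $C\zeta\sqrt{\Lambda n}$ for all $a\in\mathcal A$, except with probability $e^{-2\Lambda n}$. The residuals of the minimizer $\bar\Theta^{(h)}$ then obey the same bound. If $\mathbf Z$ has rows $z_s^\top$, it follows that
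$$\max_{a\in\mathcal A}\|\mathbf Z(\bar\Theta^{(h)}-S_0)^\top a\|\le C\zeta\sqrt{\Lambda n}.\tag6$$

Each space $\mathcal V_a=\{S^\top a:S\in\mathcal S\}$ has dimension at most $\omega$. By (F1), $\mathbf Z$ has norm at most $C\sqrt{\Lambda n}$ on all of them, except with probability $e^{-2\Lambda n}$.

Fix a unit vector $v$, and keep $n'=\lfloor n/(k+1)\rfloor\ge2\omega$ coordinates of $\mathbf Zv$ spaced $k+1$ apart. By Lemma 3(ii), their joint density is at most $C^{n'}$. Thus $\mathbb P(\|\mathbf Zv\|\le2\alpha\sqrt n)\le(C\alpha)^{n'}$.

Apply this on $\alpha/(C\sqrt\Lambda)$-nets of the unit spheres of the spaces $\mathcal V_a$. The failure probability is at most
$$5^\omega(C\sqrt\Lambda/\alpha)^\omega(C\alpha)^{n'}\le(C\sqrt\Lambda\,\alpha)^{n'/2},$$
which is at most $e^{-2\Lambda n}$ for a small $\alpha=\alpha(\Lambda)$. Hence $\|\mathbf Zv\|\ge\alpha\sqrt n\|v\|$ on every $\mathcal V_a$. Combine this with (6) and the defining property of $\mathcal A$. ∎

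*Proof of Theorem 1.* Apply Lemma 4 with $V=I$ and $u=\ell$. On its failure event the average squared error is at most $4M^2d$. This proves (3).

Put $\delta_1=\delta/(3C_\Lambda)$. By Lemma 6 and a union bound, it suffices to show that every $\Theta^{(h)}$ is within $\delta_1$ of $\mathcal S$, except with probability $3e^{-\Lambda n}$. This is trivial if $n\ge4(k+1)d$. Otherwise, either of (A) and (B) implies $N\ge C_1\ell/(4k+4)$.

Let $\Pi$ be the projection in (1) for the true dynamics. Since $\sum_j\Pi_{hj}^2=\Pi_{hh}\le\mu/N$, Cauchy–Schwarz gives
$$\Big\|\Theta^{(h)}-\sum_j\Pi_{hj}\tilde\Theta^{(j)}\Big\|^2\le\frac\mu N\max_{\|a\|=1}\sum_j\|a^\top(\tilde\Theta^{(j)}-\Theta^{(j)})\|^2.\tag7$$

*Case (B).* Apply Lemma 4 with $q=1$ and $u=\Lambda n$, and let $\mathcal E$ be its subtracted term. The objective in step 2 of Algorithm 2 is at most $\mathcal E$ at $\Theta$. Therefore $\mathcal L_a(\tilde\Theta)-\mathcal L_a(\Theta)\le\mathcal E$ for all $a$. Lemma 4 now bounds the right side of (7) by $C(rb^2+p_1\ell/n+\Lambda/N)$. This is at most $\delta_1^2$ for large $C_1$.

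*Case (A).* Fix $a$. By Assumption 3, $\sum_h\|a^\top(\Theta_s^{(h)}-\Theta^{(h)})\|^2\le\chi Nb^2$. Hence
$$\mathbb E\mathcal L_a(\Theta)\le CnN(\chi b^2+r/\sigma^2).$$
Also $\mathcal L_a(\Theta)^{1/2}$ is a seminorm in $a$, and is $C(b+1/\sigma)$-Lipschitz in the noise. Use (F1), a $\frac12$-net of the sphere, and $d+\Lambda n\le nN$. Except with probability $e^{-\Lambda n}$, we get
$$\mathcal E'\triangleq\max_{\|a\|=1}\mathcal L_a(\Theta)\le CnN(\chi b^2+r/\sigma^2).$$
The objective in step 2 is at most $\mathcal E'$ at $\Theta$, so $\mathcal L_a(\tilde\Theta)\le2\mathcal E'$ for all $a$. For $\Theta'=\tilde\Theta$, the matrix $D$ of Lemma 5 therefore has $|D|\le3\sqrt{\mathcal E'}$. The right side of (7) is then at most $C(\chi b^2+r/\sigma^2)+\mu\varsigma$. Take $\varsigma=\delta_1^2/(2\mu)$ and $C_1$ large. ∎

## Appendix D. High Probability Bound on the Success Event

Assume the hypotheses of Theorem 1 and $L\le e^n$. Since $n\ge C_1\log(ndH)$, enlarging $C_1$ makes $n$ as large as needed and gives $ndH\le e^{n/C_1}$.

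Condition on the past at the start of an episode. Continue the episode virtually, ignoring aborts, for its full length $T_0=J(4n+L)\le e^{\Lambda n/2}$. Define
$$\Xi=1+\max_{t<T_0,\,h}\big(\|g_t^{(h)}\|+\|w_t^{(h)}\|\big),\qquad \mathcal G=\{\Xi\le\rho^{-n/2}\text{ and all rounds are accurate}\}.$$

**Lemma 7.** We have $\mathbb P(\mathcal G^c)\le e^{-\Lambda n/2}$ and $\mathbb E[\Xi^2\mathbf 1_{\mathcal G^c}]\le e^{n-\Lambda n/4}$. On $\mathcal G$, all blocks are regular and no abort occurs.

*Proof.* By (F1),
$$\mathbb P(\Xi>\rho^{-n/2})\le2HT_0e^{-c\rho^{-n}}\le e^{-\Lambda n},\qquad\mathbb E\Xi^4\le C(d+\log(HT_0))^2\le e^{2n}.$$
Suppose $\Xi\le\rho^{-n/2}$. Until a gain from an inaccurate round is used, (4) gives $\|x_t\|/\sigma_t\le C\Xi\le\rho^{-n}$. This proves the last claim. It also shows that the first inaccurate round, if there is one, has two regular blocks. By Theorem 1,
$$\mathbb P(\mathcal G^c)\le\big(1+J(H+3)\big)e^{-\Lambda n}\le e^{-\Lambda n/2}.$$
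Cauchy–Schwarz gives the remaining bound. ∎

## Appendix E. Synthesizing the Regret Bounds

**Proposition 1.** For a suitable constant $\Lambda$, under the hypotheses of Appendix D,
$$\mathcal R_T\le C\sigma^2(T+e^{Cn})\,\mathcal B,\qquad \mathcal B=d\Big(\frac nL+\epsilon^2L^2+\frac{p\ell}n\Big).$$

*Proof.* Let $\mathcal D_t=\frac1H\sum_h\|u_t^{(h)}-K_t^{\star(h)}x_t^{(h)}\|^2$. Below, $C_0$ denotes constants that do not depend on $\Lambda$. In Steps 1 and 2 we condition on the start of an episode.

*Step 1: cost on success.* Let $t_i$ be the end of the $i$th probe. Let $\mathcal G_i\supseteq\mathcal G$ be the event that rounds $1,\dots,i$ are accurate and have regular blocks. This event is determined at time $t_i$.

Condition on that time and on $\mathcal G_i$. Until the next update, $x_t$ has covariance at most $C\sigma_t^2I$ and mean of norm at most $C\rho^{t-t_i}\|x_{t_i}\|$. The conditional expectation of $\|u_t-K_t^\star x_t\|^2$ is therefore at most
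$$C\sigma_t^2\big(\|K-K_t^\star\|_F^2+d\,\mathbf 1\{t\text{ is a probing step}\}\big)+C\rho^{2(t-t_i)}\|x_{t_i}\|^2.$$
Lemma 3(i) gives $\mathbb E[\mathbf 1_{\mathcal G_i}\|x_{t_i}\|^2]\le Cd\sigma_{t_i}^2$. Lemma 1(b), (2) and (3) give
$$\mathbb E\Big[\mathbf 1_{\mathcal G_i}\frac1H\sum_h\|K^{(h)}-K_t^{\star(h)}\|_F^2\Big]\le Cd\Big(\epsilon^2L^2+\frac{p\ell}n\Big)\le Cd.$$
During the first probe, $\mathbb E\mathcal D_t\le Cd\sigma_t^2$. Finally, $\sigma_t^2\le\sigma^2+Z^2\lambda^{8n}\rho^{2(t-4n)_+}$. Summing over the episode gives
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_t\mathcal D_t\Big]\le CT_0\sigma^2\mathcal B+e^{C_0n}Z^2.$$

*Step 2: cost on failure, and the next episode.* By the abort rule, every state and input of the actual episode, including its final state, has norm at most $e^{C_0n}Z\Xi$. On $\mathcal G$ the final states have norm at most $\rho^{-n}\sigma_{T_0}$. Let $Z_+$ be the value of $Z$ in the next episode. Lemma 7 and $T_0\ge J\ge e^{\Lambda n/4}$ give
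$$\mathbb E\sum_t\mathcal D_t\le CT_0(\sigma^2\mathcal B+\eta Z^2),\qquad \mathbb EZ_+^2\le C\rho^{-2n}\sigma^2+\eta Z^2,\tag8$$
where $\eta=e^{(C_0-\Lambda/4)n}$. Now fix $\Lambda$ so that $\eta\rho^{-2n}\le e^{-n}$.

*Step 3: summing episodes.* Let $\nu\le T$ be the number of episodes started by time $T$. At most $T/T_0+1$ of them have full length, and each has full length with conditional probability at least $\frac12$. Thus $\mathbb E\nu\le2(T/T_0+1)$.

By (8), the finite quantity $\Sigma=\mathbb E\sum_{e\le\nu}Z_e^2$ satisfies $\Sigma\le\sigma^2+C\rho^{-2n}\sigma^2\mathbb E\nu+\Sigma/2$. Since $e^{-n}\le1/L\le\mathcal B$, the first part of (8) yields
$$\sum_{t\le T}\mathbb E\mathcal D_t\le C\sigma^2(T+T_0)\mathcal B.$$
By Lemmas 1 and 2, and $\|x_t\|^2\le c_t$,
$$\mathcal R_T\le C\sum_{t\le T}\mathbb E\mathcal D_t+C\epsilon(\mathcal R_T+CdT).$$
Rearrange, and use $\epsilon\le1/L$, which gives $\epsilon d\le\mathcal B$. ∎

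*Proof of Theorem 2.* Since $r\le H$, the stated $n$ satisfies $n\ge C_1(rd/H+r^2)\log(ndH)$ when $C$ is large. For small $c$, condition (A) and $9\epsilon L\le\delta$ hold. Apply Proposition 1 with $\mathcal B\le Cd$. ∎

*Proof of Theorem 4.* Take
$$\sigma=C_1,\qquad n=\big\lceil\max\{C_1p_1\ell_\epsilon,\ (p\ell_\epsilon)^{3/5}\epsilon^{-2/5}\}\big\rceil,\qquad L=\lceil(n/\epsilon^2)^{1/3}\rceil.$$
Since $p\le p_1/r$, we have $\epsilon p\ell_\epsilon\le cr^{-3/2}$. Hence $\sqrt r\,\epsilon n$ and $\epsilon L$ are as small as required. It follows that $\ell\le\ell_\epsilon$ and $n\le L\le1/\epsilon\le e^n$, so (B) holds. Apply Proposition 1 with $\mathcal B\le Cd\big((\epsilon n)^{2/3}+p\ell_\epsilon/n\big)$. ∎

## Appendix F. Lower Bounds

### A. Proof of Theorem 3

*The environment.* Split the agents into $r$ groups of sizes $\lfloor N\rfloor$ or $\lceil N\rceil$, with identical dynamics inside each group. Coordinate vectors as weights satisfy Assumption 2. Set $B=I$. If $\chi=r$, all groups move independently. Otherwise only a smallest group moves, and the others have $A=0$.

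For a moving group, put $W=\lceil14/\epsilon\rceil$, draw independent Haar orthogonal matrices $O_i$, and set
$$A_t=7\sum_{i\ge0}\big(1-|t/W-i|\big)_+O_i .$$
Every realization satisfies Assumptions 1–3. Call $O_i$ *active* when its coefficient is positive.

Let $V_t$ be the span of the group's states at the $2(W-1)$ times before $t$. If $\epsilon\ge14$, then $V_t=\{0\}$. Otherwise $\dim V_t\le56N/\epsilon\le d/8$. Fix an agent of the group and put $\varrho_t=\operatorname{dist}(x_t,V_t)$.

*What the policy can know.* Let $\mathcal F_t$ be generated by the policy's seed, all noise, the other groups' dynamics, and the products $O_ix_s^{(h)}$ with $s<t$, $h$ in the group and $O_i$ active at $s$. It determines all states and inputs up to time $t$, and hence $V_{t+1}$.

Each product is taken with a vector determined by earlier information. By induction, the $O_i$ are therefore conditionally independent given $\mathcal F_t$, and each is uniform among the orthogonal matrices that agree with its revealed products.

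*One step.* Some $O_i$ has coefficient at least $7/2$ in $A_t$. It has been revealed only on a subspace $V\subseteq V_t$. Condition on $\mathcal F_t$ and on all the other matrices. Then $x_{t+1}=x'+\alpha\xi$, where $x'$ and $\alpha\ge\frac72\varrho_t$ are fixed, and $\xi$ is uniform on the unit sphere of $(O_iV)^\perp$. That space has dimension $D\ge7d/8$.

Let $\pi$ project onto a subspace of $(O_iV)^\perp\cap V_{t+1}^\perp$ of dimension $q=\lceil d/2\rceil\le D-2$. The density of $\pi\xi$ on the unit ball is proportional to $(1-\|y\|^2)^{(D-q-2)/2}$. It is radially nonincreasing, so a shift cannot increase the probability of a centered ball. Since $\|\pi\xi\|^2$ has the Beta$(\frac q2,\frac{D-q}2)$ law,
$$\mathbb E[\varrho_{t+1}^{-2}\mid\mathcal F_t]\le\frac{4}{49\varrho_t^2}\cdot\frac{D-2}{q-2}\le\frac{12}{49}\varrho_t^{-2}.$$

*Conclusion.* We have $\varrho_2=\|u_1+w_1\|$, so $\mathbb E\varrho_2^{-2}<\infty$. Therefore $\sum_{t\ge2}4^t\mathbb E\varrho_t^{-2}<\infty$, and $2^{-t}\|x_t\|\ge2^{-t}\varrho_t\to\infty$ almost surely. By Fubini's theorem, this holds for all moving agents in almost every fixed realization of the environment. ∎

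### B. Proof of Theorem 5

*The perturbation.* Let $\varphi=(1+\sqrt5)/2$. For $A=B=I$ we have $P=\varphi I$ and $K_0=-I/\varphi$, with closed loop $fI$ where $f=\varphi^{-2}$. Put $\Theta(\Delta)=[I+\Delta/\varphi,\ I+\Delta]$ and $v_t=u_t-K_0x_t$. Under $\Theta(\Delta)$,
$$x_{t+1}=fx_t+(I+\Delta)v_t+w_t.$$

For small $\Delta$, let $G=K(\Theta(\Delta))-K_0=O(\|\Delta\|)$. The gain $K_0$ still has cost matrix $\varphi I$, so
$$\varphi I-P=\sum_{i\ge0}f^{2i}G^\top(I+B^\top PB)G=O(\|\Delta\|^2).$$
Substituting into $K+B^\top P(A+BK)=0$ gives
$$K(\Theta(\Delta))=K_0-\varphi^{-3}\Delta^\top+O(\|\Delta\|^2).\tag9$$

*The environment.* Put $\gamma=(c_1\epsilon p)^{1/5}$ for a small constant $c_1$, and cut time into windows of length $W=\lceil3\gamma/\epsilon\rceil$. At position $s\in\{0,\dots,W-1\}$ of a window, let $\alpha_t=1-|2s/W-1|$.

A *cell* is one group of agents during one window. Each cell draws an independent Haar orthogonal $j\times j$ matrix $O$ and has dynamics $\Theta(\alpha_t\Delta)$. Here $\Delta=\gamma\operatorname{diag}(O,\dots,O,0)$ contains $\lfloor d/j\rfloor$ copies of $O$. The groups, of size about $m$, are as follows.

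- If $H\le d^2$, take $j=d$ and $r$ nearly equal groups, so $m=N$.
- If $H>d^2$, let $j$ be the largest power of two with $4j^2\le r$. Tensor products of $I$, $\begin{pmatrix}0&1\\1&0\end{pmatrix}$, $\begin{pmatrix}1&0\\0&-1\end{pmatrix}$ and $\begin{pmatrix}0&-1\\1&0\end{pmatrix}$ give $j^2$ orthogonal matrices that are mutually orthogonal in the Frobenius inner product. Give each of them, with each sign, to $n_0=\lfloor H/(4j^2)\rfloor$ agents in place of a random $O$. The remaining agents, at least $H/2$ in number, are singleton groups, so $m=1$.

Assumption 2 is clear in the first case. In the second, use the weights $(1,\operatorname{vec}O)$, padded with zeros. Their Gram matrix on the first $j^2+1$ coordinates is at least $\operatorname{diag}(2j^2n_0,\,2jn_0I)$. The quadratic form in Assumption 2 is thus at most $1/n_0\le2r/H$. Assumptions 1 and 3 hold in both cases.

In both cases $j^2/(md)$ is within constant factors of $p$. The hypothesis gives $\epsilon p\le c(p/p_1)^{5/2}$ and $\epsilon^3\le c^3p^2$. We fix $c_1$ first and $c$ afterwards, so that $\gamma$ and $\epsilon/\gamma^2$ are as small as needed. Then
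$$\eta\triangleq mW\gamma^4d/j^2$$
is within constant factors of $c_1$. We also have $mW\ge d$. In the first case this holds because $\gamma$ is small. In the second, $p/p_1\le2/d$ gives $\gamma^4\le Cc^{4/5}/d^2$.

*Reduction to control error.* Expectations now include the random environment. Let $T$ be large. We may assume that the expected regret is at most $dT$, so the total expected cost per agent is at most $CdT$.

Some $T'\in[T-\sqrt T,T]$ then has expected stage cost per agent at most $Cd\sqrt T$. This bounds the terminal term of Lemma 2 at $T'$. Let $\operatorname{Av}$ denote the average over agent-time pairs in cells completed by $T'$, and put $\bar e=\operatorname{Av}\mathbb E\|u_t-K_t^\star x_t\|^2$. Then $\operatorname{Av}\mathbb E\|x_t\|^2\le Cd$, and Lemma 2 gives
$$\mathbb E\mathcal R_T\ge T\bar e/4-C\epsilon dT-Cd\sqrt T.$$
Since $\epsilon/\gamma^2$ is small, it suffices to prove $\bar e\ge cd\gamma^2$. Assume $\bar e\le d\gamma^2$. By (9), $\operatorname{Av}\mathbb E\|v_t\|^2\le Cd\gamma^2$.

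*The posterior mean is small.* Write a standard Gaussian $j\times j$ matrix in polar form $X=OS$. Then $O$ is Haar and $\mathbb E[X\mid O]=\beta O$, where $\beta=\mathbb E\operatorname{tr}S/j$. Hölder's inequality with $\mathbb E\operatorname{tr}S^2=j^2$ and $\mathbb E\operatorname{tr}S^4\le3j^3$ gives $\beta\ge c\sqrt j$. By Jensen's inequality, $\mathbb Ee^{\langle G,O\rangle}\le e^{C\|G\|_F^2/j}$ for every $G$. Summing diagonal blocks gives, for every $d\times d$ matrix $G$,
$$\mathbb Ee^{\langle G,\Delta\rangle}\le e^{s_0^2\|G\|_F^2/2},\qquad s_0^2=C\gamma^2d/j^2.$$

For one cell, let $Y$ consist of all trajectories up to $T$, the policy's seed, and the perturbations of all other cells. Put $\hat\Delta=\mathbb E[\Delta\mid Y]$. The variational formula for relative entropy gives $\mathbb E\|\hat\Delta\|_F^2\le2s_0^2I(\Delta;Y)$. Comparing with the law of $Y$ when $\Delta=0$ gives $I(\Delta;Y)\le\frac{\gamma^2}2\sum_{\rm cell}\mathbb E\|v_t\|^2$. Hence
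$$\operatorname{Av}\mathbb E\|\hat\Delta\|_F^2\le C\eta\,d\gamma^2.$$

Split $x_t=x_t^0+x_t^1$, where $x_{t+1}^0=fx_t^0+w_t$ and $x_1^0=0$. Since $f<1$,
$$\operatorname{Av}\mathbb E\|x_t^1\|^2\le C\operatorname{Av}\mathbb E\|v_t\|^2\le Cd\gamma^2.$$
Let $X^0$ have the vectors $x_t^0$ of a cell as columns. By (F1) and $mW\ge d$, we have $\mathbb E\|X^0\|^4\le C(mW)^2$. Since $\|\hat\Delta\|\le\gamma$, Cauchy–Schwarz gives
$$\mathbb E\|\hat\Delta^\top X^0\|_F^2\le CmW\big(d\gamma^2\,\mathbb E\|\hat\Delta\|_F^2\big)^{1/2}.$$
Averaging over cells and using concavity,
$$\operatorname{Av}\mathbb E\|\hat\Delta^\top x_t\|^2\le C(\sqrt\eta+\gamma^2)\,d\gamma^2.\tag{10}$$

*Conclusion.* Both $x_t$ and $v_t$ are functions of $Y$, so
$$\mathbb E\|v_t+\varphi^{-3}\alpha_t\Delta^\top x_t\|^2\ge\varphi^{-6}\alpha_t^2\big(\mathbb E\|\Delta^\top x_t\|^2-\mathbb E\|\hat\Delta^\top x_t\|^2\big).$$
For $t\ge2$, the state contains the fresh noise $w_{t-1}$, so $\mathbb E\|\Delta^\top x_t\|^2\ge\mathbb E\|\Delta\|_F^2\ge d\gamma^2/2$. Also $\alpha_1=0$ and $\operatorname{Av}\alpha_t^2\ge c$. With (9) and (10),
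$$\bar e\ge d\gamma^2\big(c-C\sqrt\eta-C\gamma^2\big).$$
For small $c_1$ this is at least a constant multiple of $d\gamma^2=d(c_1\epsilon p)^{2/5}$. The worst environment is at least as bad as the random one, which proves the theorem. ∎
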